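\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\ELHr}{\ensuremath{\mathcal{ELH}^r}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bm}{\mathbf{B}}

\title{A Converse of Parikh's Theorem for Provenance in \ELHr}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask which laws for the product of a provenance semiring with idempotent sum allow the derivations of every \ELHr{} subsumption to be described using sum, product and closure. Equivalently, we ask modulo which monoid identities every context-free language is equivalent to a regular one. We answer this for every finite set of laws. If some law changes the number of occurrences of a letter, such descriptions always exist exactly when each finite alphabet yields finitely many monomials. Otherwise, they always exist exactly when some law fails in a certain five-element monoid and some law rewrites a certain Zimin word. The latter condition is decidable, and it admits non-commutative products. We also answer a question of Herbst for finitely generated groups that are linear, elementary amenable, or direct squares: Parikh's theorem holds in such a group only if it is virtually abelian.
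\end{abstract}

\section{Introduction}

Semiring provenance explains a consequence of an ontology by labelling the axioms with variables, multiplying the labels used in a derivation, and adding the results over all derivations \cite{GKT07,BOPP20,BOP26}. A cyclic ontology can have infinitely many derivations. Whether their sum has a simple finite description depends on the laws that the product obeys.

Pe\~naloza \cite{Pen21} describes the derivations of an \ELHr{} subsumption through a weighted tree automaton, whose behaviour is a language over the provenance variables. When the product is commutative and idempotent, or left-absorbing, this language can be replaced by the regular language of an acyclic recursive automaton (ARA). In both cases there are only finitely many monomials. That work leaves open how far the technique extends to other semirings, and points to closure semirings \cite{Leh77} as a way to handle repetition.

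Several sufficient conditions are known when the sum is idempotent. By Parikh's theorem \cite{Par66,HK99}, closure suffices for a commutative product. Esparza, Kiefer and Luttenberger \cite{EKL11} treat further classes of semirings, defined by laws that involve the sum. Without an idempotent sum, even commutativity is insufficient; see \cite{GG18}. Parikh's theorem also holds in virtually abelian groups, and Herbst \cite{Her91} left open whether it holds in any other finitely generated group; see also \cite{Car22}. We know of no earlier characterisation of the product laws under which it holds.

In this paper we give such a characterisation for all finite sets of product laws (Theorem~\ref{thm:main}). Apart from the case of finitely many monomials, only one mechanism makes closure sufficient: every long word can be rewritten to contain a high power, and the surplus of such a power can be moved to one end of the word. This mechanism is strictly more general than commutativity. For instance, it covers the product that records how often each axiom is used and the order of first use. In all positive cases, once the laws and the set of variables are fixed, an ARA for the provenance can be computed in polynomial time.

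The proof relies on Sapir's work on Burnside-type problems for semigroup varieties \cite{Sap87}. It also needs a result about groups, which we extend to answer Herbst's question for linear and elementary amenable groups. The general form of that question remains open. Except for Theorem~\ref{thm:sapir}, which is quoted, each numbered statement is proved in the text that precedes it.

\section{Preliminaries}

A \emph{law} $u\approx v$ is a pair of words over indeterminates $x,y,z,\ldots$ A monoid \emph{satisfies} it if $u$ and $v$ take the same value under every assignment. Throughout, $\E$ is a finite set of laws in at most $n$ indeterminates, where $n\ge1$.

Given a finite alphabet $\Sigma$ of provenance variables, $\sim$ is the least congruence such that $\Sigma^*/{\sim}$ satisfies $\E$. Thus $w\sim w'$ iff $w'$ is obtained from $w$ by repeatedly replacing a factor $\varphi(u)$ with $\varphi(v)$, or conversely, where $u\approx v\in\E$ and $\varphi$ substitutes possibly empty words for the indeterminates. Homomorphisms between free monoids preserve $\sim$.

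The class $[w]$ of a word is a \emph{monomial}. Sets of monomials form a semiring under union and elementwise product, with the \emph{closure} $P^*=\bigcup_{i\ge0}P^i$. Note that the sum is idempotent, and that the laws are imposed on monomials only. Two languages are \emph{$\E$-equivalent} if they represent the same set of monomials. By Kleene's theorem, the set represented by $L$ has a \emph{closure expression}, built from variables, $0$ and $1$ by sum, product and closure, iff $L$ is $\E$-equivalent to a regular language.

\begin{definition}[Parikh property]
The set $\E$ has the \emph{Parikh property} if every context-free language, over any finite alphabet, is $\E$-equivalent to a regular language.
\end{definition}

An \emph{ARA} \cite{Pen21}, or hierarchical state machine \cite{Yan00}, is a finite partially ordered family of finite automata. A transition may call a smaller member of the family, and then consumes any word accepted by that member. ARAs accept exactly the regular languages.

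We call $\E$ \emph{balanced} if in each law every indeterminate occurs equally often on both sides. In that case equivalent words are permutations of each other. We call $\E$ \emph{locally finite} if $\Sigma^*/{\sim}$ is finite for every finite $\Sigma$. A word $w$ is an \emph{isoterm} if $[w]=\{w\}$. The \emph{Zimin words} are $Z_1=a_1$ and $Z_{i+1}=Z_ia_{i+1}Z_i$, where the $a_i$ are distinct letters. A monoid with zero is \emph{nil} if every element other than the identity has a power equal to zero. Finally,
\[
\Bm=\{I,\ e_{11},\ e_{12},\ e_{22},\ 0\}
\]
is the monoid of $2\times2$ matrices in which $I$ is the identity and $e_{ij}$ has a single non-zero entry, equal to $1$, at position $(i,j)$.

\begin{theorem}[Sapir \cite{Sap87}; see also {\cite[Chapter 3]{Sap14}}]\label{thm:sapir}
Let $\E$ be a finite set of laws in at most $n$ indeterminates.
\begin{enumerate}
\item If $Z_{n+1}$ is an isoterm, there is an infinite word over a finite alphabet all of whose finite factors are isoterms.
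\item If $Z_{n+1}$ is not an isoterm, every finitely generated nil monoid satisfying $\E$ is finite.
\item If $Z_{n+1}$ is not an isoterm, $\E$ is not balanced, and every finitely generated group satisfying $\E$ is finite, then $\E$ is locally finite.
\end{enumerate}
\end{theorem}

The first item is the construction by which Sapir proves the converse of the second. His results concern semigroups, and transfer to monoids as follows. If the two sides of each law contain the same indeterminates, apply them to the finite set of non-empty laws obtained from $\E$ by erasing indeterminates in all possible ways. Otherwise $\E$ implies $x^p\approx1$ for some $p\ge1$. Then all its models are groups, no word is an isoterm, and the three items are immediate.

\section{The Provenance Grammar}

An annotated TBox $\T$ is a finite set of pairs $(\alpha,v)$, where $\alpha$ is an \ELHr{} axiom in the normal form of \cite{Pen21} and $v\in\Sigma\cup\{1\}$. We identify $1$ with the empty word $\varepsilon$. The \emph{provenance language} of $A_0\sqsubseteq B_0$ is the behaviour of the weighted automaton of \cite{Pen21}. Thus, for us, provenance is defined through derivations.

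That automaton is a context-free grammar of size polynomial in $\T$. Its nonterminals are axioms, its transitions are productions, and its start symbol is $A_0\sqsubseteq B_0$. We need its exact form only for TBoxes without roles, where the productions are
\begin{align}
(A\sqsubseteq C)&\to(A\sqsubseteq B)\,(B\sqsubseteq C),\label{p:chain}\\
(A\sqsubseteq C)&\to(A\sqsubseteq B_1)\,(A\sqsubseteq B_2)\,(B_1\sqcap B_2\sqsubseteq C),\label{p:conj}\\
(A\sqsubseteq C)&\to(A\sqcap B\sqsubseteq C)\,(\top\sqsubseteq B),\label{p:top}
\end{align}
together with $\alpha\to v$ for $(\alpha,v)\in\T$, $(A\sqsubseteq A)\to\varepsilon$ and $(A\sqsubseteq\top)\to\varepsilon$. Capital letters range over $\top$ and the concept names of $\T$.

We show that, up to very short words, every context-free language $L$ arises in this way. Starting from Chomsky normal form, take a grammar for $\{w\in L\mid |w|\ge2\}$ in which each nonterminal has either a single production $X\to a$, or only productions of the form $X\to YZ$. Using two copies of each nonterminal, we can ensure that always $Y\ne Z$. Regard the nonterminals as concept names, let $B_0$ be the start symbol and $A_0$ a new name, and put
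\[
\T=\{(A_0\sqsubseteq X,a)\mid X\to a\}\ \cup\ \{(Y\sqcap Z\sqsubseteq X,1)\mid X\to YZ\}.
\]

First, if $A\ne A_0$ and $A\sqsubseteq C$ derives a word, then $C\in\{A,\top\}$ and the word is $\varepsilon$. This follows by induction on derivations. Production \eqref{p:chain} preserves the claim, and \eqref{p:conj} and \eqref{p:top} cannot be used, because each conjunction in $\T$ consists of two distinct nonterminals.

Now consider $A_0\sqsubseteq C$ with $C\ne\top$. By the previous claim, \eqref{p:top} cannot be used, and \eqref{p:chain} can be used only with $B\in\{A_0,C\}$. Hence $A_0\sqsubseteq A_0$ derives only $\varepsilon$, and \eqref{p:chain} adds no words. What remains are the productions of the original grammar, with $A_0\sqsubseteq X$ in the role of $X$. So the provenance language of $A_0\sqsubseteq B_0$ is $\{w\in L\mid|w|\ge2\}$. If this language is $\E$-equivalent to a regular one, then so is $L$, by adding the finitely many short words.

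\begin{lemma}\label{lem:tbox}
Every provenance language has a closure expression modulo $\E$ iff $\E$ has the Parikh property.
\end{lemma}

The lemma remains true if each axiom must carry its own variable, since the language above is a homomorphic image of the one obtained with distinct labels.

\section{The Transducer}\label{sec:trans}

In this section $\E$ is balanced, $\Bm$ does not satisfy $\E$, and $Z_{n+1}$ is not an isoterm. We fix $\Sigma$ and build a finite transducer that splits every word, modulo $\E$, into a part of bounded length and a sequence of blocks which commute with each other.

\subsection{Moving Powers}

Take $u\approx v\in\E$ and an assignment $\varphi$ into $\Bm$ with $\varphi(u)\ne\varphi(v)$, where, say, $\varphi(u)\ne0$. Diagonal matrices commute and the law is balanced, so some indeterminate $y$ of the law is sent to $e_{12}$. A non-zero product contains $e_{12}$ at most once. Hence $y$ is unique, and occurs exactly once on each side.

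In $u$, all occurrences of indeterminates sent to $e_{11}$ precede $y$, and all occurrences of those sent to $e_{22}$ follow it. If the same held in $v$, both sides would have the value $e_{12}$. So in $v$ either some $x$ with $\varphi(x)=e_{11}$ occurs after $y$, or some $x$ with $\varphi(x)=e_{22}$ occurs before $y$. Erasing all indeterminates except $x$ and $y$, we find that $\E$ implies
\begin{equation}\label{eq:move}
x^{k+p}y\approx x^kyx^p\qquad\text{for some }k\ge0,\ p\ge1,
\end{equation}
or its mirror image. Grammars and ARAs can be reversed, and Zimin words are palindromes, so we may assume \eqref{eq:move}.

Applying \eqref{eq:move} once in each direction shows that for all words $f,z,\beta,\gamma$,
\begin{equation}\label{eq:end}
\text{if $z^k$ is a factor of $f$, then }\ f\beta z^p\gamma\ \sim\ f\beta\gamma z^p.
\end{equation}
Indeed, if $f=f_1z^kf_2$, both sides are equivalent to $f_1z^{k+p}f_2\beta\gamma$.

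Next we show that long words contain powers that can be moved. The monomials that have a representative with a factor $z^{k+p}$, $z\ne\varepsilon$, form an ideal of $\Sigma^*/{\sim}$. Collapsing this ideal to zero gives a finitely generated nil monoid that satisfies $\E$. It is finite by Theorem~\ref{thm:sapir}(2), so only finitely many monomials lie outside the ideal. Since equivalent words have equal length, there is an $\ell\ge1$ such that every word $w$ of length $\ell$ satisfies
\begin{equation}\label{eq:extract}
w\ \sim\ \alpha z^{k+p}\beta\ \sim\ \alpha z^k\beta z^p
\end{equation}
for some $\alpha,\beta$ and $z\ne\varepsilon$. Note that $|\alpha z^k\beta|<\ell$. We fix one triple $(\alpha,z,\beta)$ for each $w\in\Sigma^\ell$, and let $\Gamma$ be the finite set of the chosen words $z$.

The transducer is deterministic and has output alphabet $\Gamma$. Its states are the triples $(f,U,s)$ with $f,s\in\Sigma^*$ and $U\subseteq\Gamma$ such that $|s|<\ell$, $|f|\le\ell\,|U|$, and $z^k$ is a factor of $f$ for each $z\in U$. The word $s$ is a buffer, and the word $f$ is never rewritten. The initial state is $(\varepsilon,\emptyset,\varepsilon)$. On reading $a$ in state $(f,U,s)$:
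\begin{itemize}
\item if $|sa|<\ell$, it moves to $(f,U,sa)$ without output;
\item otherwise, with $(\alpha,z,\beta)$ the triple chosen for $sa$, it outputs $z$. It moves to $(f,U,\alpha z^k\beta)$ if $z\in U$, and to $(f\alpha z^k\beta,\,U\cup\{z\},\,\varepsilon)$ if $z\notin U$.
\end{itemize}

Suppose that $w$ leads to $(f,U,s)$ with output $z_1,\ldots,z_t$. All the $z_i$ belong to $U$. By \eqref{eq:end}, any block $z_i^p$ of the word $fs\,z_1^p\cdots z_t^p$ can be moved to the end. Hence the class of this word does not depend on the order of the blocks.

We check by induction on $|w|$ that this class is $[w]$. This is clear for $w=\varepsilon$. If it holds for $w$, moving the blocks to the end one after the other gives
\[
wa\ \sim\ fs\,z_1^p\cdots z_t^p\,a\ \sim\ fsa\,z_1^p\cdots z_t^p .
\]
If $|sa|<\ell$ we are done. Otherwise \eqref{eq:extract} gives $wa\sim f\alpha z^k\beta\,z^pz_1^p\cdots z_t^p$. Whether or not $z\in U$, this is the required word for the new state, up to the order of the blocks.

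\begin{lemma}\label{lem:trans}
If $w$ leads to the state $(f,U,s)$ and $z_1,\ldots,z_t$ is any permutation of its output, then $w\sim fs\,z_1^p\cdots z_t^p$.
\end{lemma}

\subsection{The Recursive Automaton}

Let $L\subseteq\Sigma^*$ be given by a context-free grammar. For a state $q$, let $O_q\subseteq\Gamma^*$ be the set of outputs of the words of $L$ that lead to $q$. The usual product of a grammar with a transducer yields, in polynomial time, a grammar for $O_q$. We can take its productions to have the forms $X\to YZ$, $X\to Y$ and $X\to c$ with $c\in\Gamma\cup\{\varepsilon\}$. Let $N$ be its number of nonterminals and $S$ its start symbol.

We apply Parikh's theorem to $O_q$, in the form given by Esparza et al.\ \cite{EGKL11}. The \emph{dimension} of a derivation tree is $0$ if its root uses a production $X\to c$. A root with one subtree inherits the dimension of that subtree. A root with two subtrees has the larger of their dimensions if these differ, and their common dimension plus one otherwise. It is shown in \cite{EGKL11} that every generated word is a permutation of the yield of a derivation tree from $S$ of dimension at most $N$.

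For each nonterminal $X$ and $0\le d\le N$ we define an automaton $\mathcal A_{X,d}$. Its states are the nonterminals and one accepting state, and it starts in $X$. From a state $X'$ it may:
\begin{itemize}
\item read $c$ and enter the accepting state, if $X'\to c$;
\item move silently to $Y$, if $X'\to Y$;
\item call $\mathcal A_{Y,d-1}$ and move to $Z$, if $d\ge1$ and $X'\to YZ$ or $X'\to ZY$.
\end{itemize}
Silent moves can be eliminated as usual. By induction on runs, $\mathcal A_{X,d}$ accepts only permutations of words derivable from $X$. Conversely, each binary node in a tree of dimension at most $d$ has a subtree of dimension at most $d-1$. So, by induction on trees, $\mathcal A_{X,d}$ accepts a permutation of the yield of every tree with root $X$ and dimension at most $d$. Thus the language $R_q$ of $\mathcal A_{S,N}$ equals $O_q$ up to permuting letters, and it is accepted by an ARA with $O(N^3)$ states.

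Let $\theta:\Gamma^*\to\Sigma^*$ be the homomorphism with $\theta(z)=z^p$. By Lemma~\ref{lem:trans}, $L$ is $\E$-equivalent to
\[
\bigcup_{q=(f,U,s)} fs\cdot\theta(R_q).
\]
The transducer depends only on $\E$ and $\Sigma$, so we obtain the following result.

\begin{theorem}\label{thm:positive}
Let $\E$ be a finite balanced set of laws in at most $n$ indeterminates. If $\Bm$ does not satisfy $\E$ and $Z_{n+1}$ is not an isoterm, then $\E$ has the Parikh property. For fixed such $\E$ and fixed $\Sigma$, a grammar can be converted to an $\E$-equivalent ARA in polynomial time.
\end{theorem}

\section{The Obstructions}

We now show that both conditions in Theorem~\ref{thm:positive} are necessary. Each argument uses the fact that $\E$-equivalent languages contain the same isoterms.

Suppose that $\E$ is balanced and $\Bm$ satisfies $\E$. A word equivalent to $a^icb^i$ is a permutation of it, and has the value $e_{12}$ under $a\mapsto e_{11}$, $c\mapsto e_{12}$, $b\mapsto e_{22}$. The only such word is $a^icb^i$ itself. Hence the context-free language $\{a^icb^i\mid i\ge0\}$ is $\E$-equivalent only to itself, and it is not regular.

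\begin{lemma}\label{lem:B}
If $\E$ is balanced and $\Bm$ satisfies $\E$, then $\E$ does not have the Parikh property.
\end{lemma}

Suppose next that $Z_{n+1}$ is an isoterm, where $\E$ need not be balanced. Zimin words are square-free, so $Z_{n+1}$ remains an isoterm after adding the law $x^2\approx x^3$. Applying Theorem~\ref{thm:sapir}(1) to the enlarged set gives an infinite word $w_1w_2\cdots$ over a finite alphabet $\Sigma$ whose factors are isoterms for $\E$ and for $x^2\approx x^3$. This word is square-free, and in particular not ultimately periodic.

For $c\in\Sigma$, let $L_c$ be the context-free language of all words of odd length with middle letter $c$. Assume that each $L_c$ is $\E$-equivalent to a regular language $R_c$. Then $L_c$ and $R_c$ contain the same factors of $w_1w_2\cdots$. Take one deterministic automaton, with $s$ states, whose state after reading a word determines membership in every $R_c$.

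Two of the $s+1$ words $w_{2i+1}\cdots w_{2s+1}$, $0\le i\le s$, lead to the same state; say those with indices $i<j$. For every $m>s$, the factors $w_{2i+1}\cdots w_{2m-1}$ and $w_{2j+1}\cdots w_{2m-1}$ then lead to the same state as well. Both have odd length, so they have the same middle letter. This means that $w_{m+i}=w_{m+j}$ for all $m>s$. The infinite word is thus ultimately periodic, a contradiction.

\begin{lemma}\label{lem:Z}
If $\E$ is a finite set of laws in at most $n$ indeterminates and $Z_{n+1}$ is an isoterm, then $\E$ does not have the Parikh property.
\end{lemma}

\section{The Group Case}

By Theorem~\ref{thm:sapir}(3), the remaining source of infinitely many monomials for unbalanced laws is an infinite group. A subset of a group $G$ is \emph{algebraic} (respectively, \emph{rational}) if it is the image of a context-free (respectively, regular) language under a homomorphism $\Sigma^*\to G$ with $\Sigma$ finite. We call $G$ a \emph{Parikh group} if all its algebraic subsets are rational. If $\E$ has the Parikh property, then every group satisfying $\E$ is a Parikh group, since $\E$-equivalent languages have the same image in it.

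A group is \emph{virtually abelian} if it has an abelian subgroup of finite index. Finitely generated virtually abelian groups are Parikh groups \cite{Her91}; see also \cite{Car22}. Herbst's question is whether the converse holds.

\subsection{Direct Squares}

Let $g_1,\ldots,g_r$ generate $G$ as a monoid, and suppose that $G\times G$ is a Parikh group. Under $a_i\mapsto(g_i,1)$ and $b_i\mapsto(1,g_i^{-1})$, the grammar with productions $S\to\varepsilon$ and $S\to a_iSb_i$ yields the set
\[
D=\{(g,g^{-1})\mid g\in G\}.
\]
So $D$ is rational.

Every rational subset of a group is a finite union of sets $cM_1\cdots M_t$, where $c$ is an element, $t\ge0$, and the $M_i$ are submonoids. To see this, use induction on regular expressions: a closure is itself a submonoid, and products are handled by $Mc=c\,(c^{-1}Mc)$.

Consider one such set $cM_1\cdots M_t\subseteq D$. It contains $c$, so $c=(g,g^{-1})$ for some $g$. Whenever $c\,(h,h')\in D$ we have $g^{-1}h'=(gh)^{-1}$, that is,
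\begin{equation}\label{eq:anti}
h'=gh^{-1}g^{-1}.
\end{equation}
Let $(h_1,h_1')\in M_i$ and $(h_2,h_2')\in M_j$ with $i\le j$. Then \eqref{eq:anti} applies to both pairs and to their product. Therefore
\[
gh_1^{-1}h_2^{-1}g^{-1}=h_1'h_2'=gh_2^{-1}h_1^{-1}g^{-1},
\]
so $h_1$ and $h_2$ commute. The first coordinates of all elements of $M_1,\ldots,M_t$ thus generate an abelian subgroup $H$, and the first coordinates of $cM_1\cdots M_t$ lie in $gH$.

It follows that $G$ is covered by finitely many cosets of abelian subgroups. By Neumann's lemma \cite{Neu54}, in any finite covering of a group by cosets, one of the subgroups has finite index. Together with the known direction, this proves the next theorem.

\begin{theorem}\label{thm:square}
Let $G$ be a finitely generated group. Then $G\times G$ is a Parikh group iff $G$ is virtually abelian.
\end{theorem}

\subsection{Linear and Elementary Amenable Groups}

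Theorem~\ref{thm:square} is all that our characterisation needs, but for many groups the square can be dispensed with. We use two standard facts, going back to Anissimov and Seifert \cite{AS75} and recalled in \cite{Car22}. A rational subset generates a finitely generated subgroup. Moreover, a rational subset that lies in a subgroup is rational in that subgroup. By the second fact, subgroups of Parikh groups are Parikh groups. So are quotients, since homomorphisms from $\Sigma^*$ can be lifted.

Let $G$ be a finitely generated Parikh group, $\pi:G\to\mathbb Z$ a surjective homomorphism, $K$ its kernel, and $\pi(t)=1$. Then $G$ is generated by $t$ and a finite set $F\subseteq K$. The kernel $K$ is generated by $\{t^iht^{-i}\mid i\in\mathbb Z,\ h\in F\}$. This set is algebraic and hence rational, so $K$ is finitely generated.

Now fix $h\in K$ and write $g_i=t^ih^i$, so that $\pi(g_i)=i$. The set $\{g_i\mid i\ge0\}$ is algebraic, hence the image of the language of a finite automaton. As $\pi$ is unbounded on this set, some accepting path contains a cycle whose value $v$ has $d:=\pi(v)\ne0$. Repeating the cycle gives elements $cv^jc'$ of the set for all $j\ge0$. It follows that $d>0$ and $cv^jc'=g_{i+jd}$, where $i=\pi(cc')$. Hence $g_i^{-1}g_{i+d}=g_{i+d}^{-1}g_{i+2d}$, which reads
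\[
h^{-i}t^dh^{i+d}=h^{-i-d}t^dh^{i+2d}.
\]
Thus $t^d$ and $h^d$ commute.

Suppose that $K$ is virtually abelian, and let $h_1,\ldots,h_r$ generate an abelian subgroup of finite index in $K$. For a common multiple $d$ of the exponents just found, $t^d,h_1^d,\ldots,h_r^d$ generate an abelian group. It has finite index in $G$, because it meets $K$ in a subgroup of finite index and maps onto $d\mathbb Z$.

\begin{lemma}\label{lem:kernel}
If a finitely generated Parikh group $G$ maps onto $\mathbb Z$ with kernel $K$, then $K$ is finitely generated. If $K$ is also virtually abelian, then so is $G$.
\end{lemma}

The \emph{elementary amenable} groups form the smallest class that contains the finite and the abelian groups and is closed under extensions and directed unions \cite{Cho80}. Let $\mathcal C$ be the class of groups all of whose finitely generated Parikh subgroups are virtually abelian. Clearly $\mathcal C$ contains the finite and the abelian groups, and is closed under directed unions.

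For extensions, let $K$ and $G/K$ belong to $\mathcal C$, and let $H\le G$ be a finitely generated Parikh group. Its image in $G/K$ is virtually abelian. So $H$ has a subgroup $H_r$ of finite index whose image is isomorphic to $\mathbb Z^r$, and there is a chain
\[
H_r\trianglerighteq H_{r-1}\trianglerighteq\cdots\trianglerighteq H_0=H_r\cap K
\]
with infinite cyclic quotients. By the first part of Lemma~\ref{lem:kernel}, all $H_i$ are finitely generated. Since $K\in\mathcal C$, the group $H_0$ is virtually abelian. By the second part, so are $H_1,\ldots,H_r$, and hence $H$. Thus $\mathcal C$ contains all elementary amenable groups.

Finally, a finitely generated linear group over a field is either virtually solvable, hence elementary amenable, or contains a free group of rank two \cite{Tit72}. That free group is not a Parikh group: it maps onto $\mathbb Z$ with a kernel that is not finitely generated.

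\begin{theorem}
A finitely generated group that is elementary amenable, or linear over a field, is a Parikh group iff it is virtually abelian.
\end{theorem}

\section{The Characterisation}

Suppose that $\E$ has the Parikh property. By Lemma~\ref{lem:Z}, $Z_{n+1}$ is not an isoterm. If $\E$ is balanced, then $\Bm$ does not satisfy $\E$, by Lemma~\ref{lem:B}.

If $\E$ is not balanced, erasing all but one indeterminate in a suitable law gives $x^i\approx x^j$ with $i\ne j$. Let $G$ be a finitely generated group satisfying $\E$. Then $G\times G$ also satisfies $\E$, so $G$ is virtually abelian by Theorem~\ref{thm:square}. Since $G$ has finite exponent, it is finite. By Theorem~\ref{thm:sapir}(3), $\E$ is locally finite.

For the converse, the balanced case is Theorem~\ref{thm:positive}. If $\E$ is locally finite, every language is $\E$-equivalent to a finite one. For fixed $\E$ and $\Sigma$, this finite language is found in polynomial time by computing, bottom-up, the monomials derivable from each nonterminal. There are constantly many monomials, and every round before the fixpoint adds one to some nonterminal.

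The two conditions for balanced laws are decidable. Satisfaction in $\Bm$ is a finite check. The word $Z_{n+1}$ fails to be an isoterm iff a single replacement changes it. As both sides of a balanced law have the same indeterminates, it suffices to try the substitutions by possibly empty factors of $Z_{n+1}$. With Lemma~\ref{lem:tbox}, we have proved our main result.

\begin{theorem}\label{thm:main}
For a finite set $\E$ of laws in at most $n$ indeterminates, the following are equivalent.
\begin{enumerate}
\item The provenance language of every \ELHr{} subsumption has a closure expression modulo $\E$.
\item Every context-free language is $\E$-equivalent to a regular language.
\item Either $\E$ is locally finite; or $\E$ is balanced, $\Bm$ does not satisfy $\E$, and $Z_{n+1}$ is not an isoterm.
\end{enumerate}
For balanced $\E$ these conditions are decidable. If they hold, then for fixed $\E$ and a fixed finite set of provenance variables, an ARA that is $\E$-equivalent to the provenance language can be computed from the TBox in polynomial time.
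\end{theorem}

\section{Conclusions}

We have determined the finite sets of product laws for which, under an idempotent sum, provenance can always be represented by closure expressions or ARAs. The finite unfolding used in \cite{Pen21} captures every provenance language exactly in the locally finite case. Closure adds precisely the balanced laws of Theorem~\ref{thm:positive}. For every other finite set of laws, some TBox without roles has a provenance that no ARA of any size represents.

Three questions remain. Our polynomial bound fixes the set of variables, because the transducer depends on it, and we do not know which laws admit polynomial ARAs when each axiom has its own variable. Theorem~\ref{thm:sapir} restricts our characterisation to finite sets of laws, and we do not know what happens for arbitrary sets. Lastly, a counterexample to Herbst's question would have to be neither linear nor elementary amenable, and could not contain a free group of rank two.

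\appendix

\section{Examples}

We apply Theorem~\ref{thm:main} to a few laws. The balanced examples also show that neither of the two conditions in that case implies the other.

\subsection{Laws with Closure Expressions}

The law $x\approx x^2$ is locally finite \cite{GR52}. So every idempotent product has the Parikh property, including the two studied in \cite{Pen21}. Commutativity is balanced, fails in $\Bm$ and rewrites $Z_2$; this is Parikh's theorem.

Under $xyx\approx x^2y$, each word is equivalent to a unique word $a_1^{i_1}\cdots a_r^{i_r}$ with distinct letters and positive exponents. A monomial thus records the order in which axioms are first used, as the left-absorbing product does, and also how often each is used. The law fails in $\Bm$ for $x=e_{11}$, $y=e_{12}$, and it rewrites $Z_2$. Hence it has the Parikh property, although it is neither commutative nor locally finite. For instance, $\{a^icb^i\mid i\ge0\}$ is equivalent to $c\cup acb(ab)^*$.

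\subsection{Laws without Closure Expressions}

The law $xyxzx\approx x^2yzx$ preserves multiplicities and the orders of both first and last use. It rewrites $Z_3$, but it holds in $\Bm$. Indeed, for $x=I$ both sides equal $yz$, and for $x\in\{0,e_{12}\}$ both vanish. For $x\in\{e_{11},e_{22}\}$, either $y$ or $z$ is $e_{12}$ and both sides vanish, or all values are diagonal and commute. So this law lacks the Parikh property.

The law $x^2y\approx yx^2$ fails in $\Bm$. However, it cannot change a square-free word, so all Zimin words are isoterms and the Parikh property fails again. The same argument applies to every law $x^k\approx x^{k+1}$ with $k\ge2$.

\end{document}
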